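# THE PRICE OF ORDER PRESERVATION IN SIMULTANEOUS MONOTONE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

Let $f_1,\dots,f_n\in L_\infty[0,1]$, $n\ge2$, be approximated by one nondecreasing function $h$, with error $\max_i\|f_i-h\|_p$, $1\le p<\infty$. We show that every rule for choosing $h$ which preserves the order of the data must, on some data, miss the least error by a fixed factor. The best possible factor is determined in three cases. For two functions and $1<p<\infty$ it is $(1+(2^{p/(p-1)}-1)^{1-p})^{1/p}$. For $p=1$ it is $2-1/n$. For $p=2$ it is found for every $n$, and equals $2n/(n+2)$ when $n\ge6$. For two functions, the same factors are optimal among rules which are uniformly continuous on bounded sets in the uniform norm. These results disprove a monotonicity lemma of Huotari and Sahab and give its optimal replacement.

## 1. INTRODUCTION

When data are fitted by a nondecreasing function, one expects that raising the data will not lower the fit. Best $L_p$-approximation of a single function, $1<p<\infty$, has this property [6]. Since it also commutes with the addition of constants, it is nonexpansive in the uniform norm, so that results can be transferred from step functions to their uniform limits.

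Huotari and Sahab [4] apply this method to the operator $S_p$ which assigns to a pair $(f,g)$ the nondecreasing minimiser of $\max\{\|f-h\|_p,\|g-h\|_p\}$. Lemmas (i)–(iii) in the proof of their Theorem 13 assert that $S_p$ preserves order, commutes with the addition of constants, and is constant on intervals where $f$ and $g$ are constant. The first assertion is false (Example 2 below). This does not contradict the conclusion of their theorem, which concerns convergence as $p\to1$. It does raise the question of how close to best an operator with these three properties can be. We answer this question for every finite $p$, and we answer its analogue for $n$ functions when $p=1$ or $p=2$.

Two standard operators give upper bounds. The minimiser of $\sum_i\|f_i-h\|_p^p$ preserves order and is within a factor $n^{1/p}$ of best. The least squares fit to the mean of the $f_i$ is within a factor $2$, by the error-reducing property of isotonic regression [7]. The closest lower bounds known to us come from mobile facility location. Bereg, Bhattacharya, Kirkpatrick and Segal [1] showed that the Chebyshev centre of a finite planar set is not a Lipschitz function of the set, and studied the loss incurred by Lipschitz substitutes; see also [3]. Their substitutes include mixtures of the centroid and the centre of the bounding box, and our operator for $p=2$ uses a mixture of that kind. In those papers the centre is unconstrained, and stability and error are measured in the same norm. We know of no earlier determination of the constants below.

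Our notation is as follows. Let $\mathcal M$ be the set of bounded nondecreasing functions on $(0,1)$. Functions equal almost everywhere are identified, and members of $\mathcal M$ are taken to be right continuous. For $F=(f_1,\dots,f_n)\in L_\infty^n$ put $\|F\|_\infty=\max_i\|f_i\|_\infty$ and
$$d_p(F;h)=\max_i\|f_i-h\|_p,\qquad d_p(F;\mathcal M)=\inf_{h\in\mathcal M}d_p(F;h).$$
Inequalities between $n$-tuples, and the addition of a scalar function to an $n$-tuple, are understood componentwise. We write $a_+=a\vee0$ and $\langle a\rangle^s=|a|^s\operatorname{sgn}a$.

An operator $A:L_\infty^n\to\mathcal M$ is *$c$-near-best in $L_p$* if $d_p(F;AF)\le c\,d_p(F;\mathcal M)$ for all $F$. We consider four properties of $A$.

- **(O)** If $F\le G$, then $AF\le AG$.
- **(T)** $A(F+a)=AF+a$ for all $a\in\mathbb R$.
- **(C)** $AF$ is constant on every open interval on which $F$ is constant.
- **(N)** $\|AF-AG\|_\infty\le\|F-G\|_\infty$.

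Since $F\le G+\|F-G\|_\infty$, (O) and (T) together imply (N); compare [2]. Call $A$ *regular* if it has all four properties and is symmetric in $f_1,\dots,f_n$.

Let $c_p(n)$ be the infimum of those $c$ for which some operator satisfying (O) is $c$-near-best in $L_p$. Put $\beta_1=1/2$ and
$$\beta_p=\bigl(2^{p/(p-1)}-1\bigr)^{1-p}\quad(p>1),\qquad
W_n=\begin{cases}1+\dfrac{2(n-1)}{3+\sqrt{4n+1}},&2\le n\le6,\\[2mm] \dfrac{4n^2}{(n+2)^2},&n\ge6.\end{cases}$$

**THEOREM 1.** *Let $1\le p<\infty$ and $n\ge2$.*

*(a) We have*
$$c_p(2)=(1+\beta_p)^{1/p},\qquad c_1(n)=2-\frac1n,\qquad c_2(n)=\sqrt{W_n}.$$
*Each of these factors is attained by a regular operator, and none can be improved by an operator satisfying (N).*

*(b) No operator on pairs which is uniformly continuous on bounded sets, with respect to $\|\cdot\|_\infty$, is $c$-near-best in $L_p$ with $c<c_p(2)$.*

*(c) For fixed $p$, the difference $2-c_p(n)$ lies between two positive constant multiples of $1/n$.*

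For pairs, then, the price is $3/2$ in $L_1$ and $2/\sqrt3$ in $L_2$. The lower bounds are proved in Section 2 and the upper bounds in Sections 3 and 4. The obstruction is already visible with three steps.

**EXAMPLE 2.** Identify a triple with a step function on three intervals of equal length. Let
$$f=(1,3,1),\quad g=(-1,2,2),\qquad f'=(1,3,3),\quad g'=(-1,4,2).$$
The least squares nondecreasing fit to $(3f+g)/4$ is $h=(1/2,2,2)$. Thus $h$ minimises $\frac34\|f-k\|_2^2+\frac14\|g-k\|_2^2$ over $k\in\mathcal M$. Both of its squared errors equal $3/4$, so $S_2(f,g)=h$. Interchanging the weights gives $S_2(f',g')=(-1/2,3,3)$ in the same way. Although $f\le f'$ and $g\le g'$, the fit has dropped on the first interval.

The argument in [4] integrates a pointwise alternative between two inequalities for maxima. The alternative can depend on the point, and maxima do not commute with integration.

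All our operators are built with the next lemma. Its comparison argument is the usual one for optimisation on a lattice [8], and part (b) is a form of the variational inequality of isotonic regression [7].

Let $l\le r$ belong to $\mathcal M$, and put $\mathcal M[l,r]=\{k\in\mathcal M:l\le k\le r\}$. Let $\psi(t,y)$ be measurable in $t$, continuous in $y$, and bounded when $y$ is bounded. Define
$$J(k)=\int_0^1\int_0^{k(t)}\psi(t,y)\,dy\,dt.$$

**LEMMA 3.** *The functional $J$ has a least maximiser $h$ on $\mathcal M[l,r]$, denoted by $[\psi;l,r]$. It has the following properties.*

*(a) Let $(\psi',l',r')$ be a second such triple, with $l\le l'$ and $r\le r'$. Suppose that, for almost every $t$, $\psi(t,y)\le\psi'(t,y)$ whenever $l'(t)<y<r(t)$. Then $h\le[\psi';l',r']$.*

*(b) If $k\in\mathcal M[l,r]$, and $\kappa:\mathbb R\to\mathbb R$ is continuous and nondecreasing with $\kappa(0)=0$, then*
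$$\int_0^1\psi(t,h(t))\,\kappa(k(t)-h(t))\,dt\le0.$$

*(c) If $l$, $r$ and $\psi$ do not depend on $t$ in an open interval $I$, then $h$ is constant on $I$.*

PROOF: By Helly's theorem $\mathcal M[l,r]$ is compact in $L_1$, and $J$ is continuous on it. The maximisers therefore form a nonempty compact set. This set is a lattice, because $J(h\wedge k)+J(h\vee k)=J(h)+J(k)$. A maximiser with least integral is consequently the least maximiser.

(a) Put $h'=[\psi';l',r']$. Then $h\wedge h'\in\mathcal M[l,r]$ and $h\vee h'\in\mathcal M[l',r']$, and
$$J(h)-J(h\wedge h')=\int_{\{h>h'\}}\int_{h'(t)}^{h(t)}\psi\,dy\,dt\le J'(h\vee h')-J'(h')\le0.$$
Thus $h\wedge h'$ maximises $J$, and so $h\le h'$.

(b) Suppose first that $\kappa$ is Lipschitz. For small $\varepsilon>0$, the quantity $x+\varepsilon\kappa(y-x)$ is nondecreasing in both $x$ and $y$, and lies between them. Hence $h+\varepsilon\kappa(k-h)\in\mathcal M[l,r]$. The right derivative of $J$ along this curve at $\varepsilon=0$ is the stated integral, which must therefore be nonpositive. In general, approximate $\kappa$ uniformly on the range of $k-h$ by piecewise linear interpolants with a node at $0$.

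(c) Let $a=\inf_Ih$ and $b=\sup_Ih$, and put $\Phi(x)=\int_0^x\psi(t,y)\,dy$ for $t\in I$. Replacing $h$ on $I$ by any constant in $[a,b]$ gives an element of $\mathcal M[l,r]$. Hence $\Phi(h(t))=\max_{[a,b]}\Phi$ almost everywhere on $I$. By continuity, $\Phi(a)$ equals this maximum. Replacing $h$ by $a$ on $I$ thus gives a maximiser, so $h=a$ on $I$. ∎

In particular, let $p>1$ and fix weights $\lambda_i>0$. Truncation and strict convexity show that $\sum_i\lambda_i\|f_i-k\|_p^p$ has a unique minimiser in $\mathcal M$. It equals $[\psi;-R,R]$ for any $R\ge\|F\|_\infty$, where
$$\psi(t,y)=\sum_i\lambda_i\langle f_i(t)-y\rangle^{p-1}.$$
As an operator in $F$, this *weighted fit* has (O) and (C) by Lemma 3, and (T) by uniqueness. We denote the least squares fit to a single function $f$ by $Pf$.

## 2. DISCRETE LOWER BOUNDS

Throughout this section $1\le p<\infty$. The test data are step functions. We shall use the following consequence of convexity:
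$$x+y\ge2\delta\ge0\quad\Longrightarrow\quad|x|^p+|y|^p\ge2\delta^p.\tag{$*$}$$
For an interval $Q$, let $\rho_Q$ equal $1$ on its left half and $-1$ on its right half. Such a downward step imposes an error which no nondecreasing function can reduce.

**LEMMA 4.** *If $h\in\mathcal M$, $a\in\mathbb R$ and $\delta\ge0$, then $\int_Q|a+\delta\rho_Q-h|^p\ge\delta^p|Q|$.*

PROOF: For $t$ in the left half of $Q$, put $t'=t+|Q|/2$. Then $(a+\delta-h(t))+(h(t')-a+\delta)\ge2\delta$. Apply $(*)$ and integrate over the left half. ∎

**THEOREM 5.** *Suppose that $A:L_\infty^n\to\mathcal M$ is $c$-near-best in $L_p$ and satisfies either (O) or (N). Let $z\in[0,1]$ be such that*
$$E:=\frac{(1+z)^p+(n-2)z^p}{n-1}\ge(1-z)^p.$$
*Then*
$$c^p\ge1+\frac{1-(1-z)^p}{E}.$$

PROOF: Put $D=E-(1-z)^p$, $\delta=D^{1/p}$ and $\eta=1/(n+1)$. Partition $(0,1)$ into an interval $Q$ of length $\eta$ and intervals $I_{ij}$ of length $\eta/(n-1)$, one for each ordered pair $i\ne j$. Let $L$ be a step function on this partition which rises by $2+\delta$ at each division point.

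Let $e_1,\dots,e_n$ be the coordinate vectors of $\mathbb R^n$, and let $\mathbf 1$ be their sum. Define $2n$ elements of $L_\infty^n$ by
$$X_i-L=\begin{cases}e_i-e_j&\text{on }I_{ij},\ j\ne i,\\ \delta\rho_Qe_i-\delta\mathbf 1&\text{on }Q,\\ -\mathbf 1&\text{elsewhere,}\end{cases}
\qquad
Y_j-L=\begin{cases}e_i-e_j&\text{on }I_{ij},\ i\ne j,\\ \delta\rho_Qe_j+\delta\mathbf 1&\text{on }Q,\\ \mathbf 1&\text{elsewhere.}\end{cases}$$
On each $I_{ab}$ we have $X_i-L\le e_a-e_b\le Y_j-L$. On $Q$ we have $X_i-L\le0\le Y_j-L$. Thus $X_i\le Y_j$ for all $i$ and $j$.

Approximate $X_i$ by the function equal to $L+z$ on the intervals $I_{ij}$, to $L-\delta$ on $Q$, and to $L-1$ elsewhere. This function is nondecreasing. The $p$th power of its distance from the $i$th component is $\eta((1-z)^p+D)=\eta E$. For each other component it is
$$\frac{\eta}{n-1}\bigl((1+z)^p+(n-2)z^p\bigr)=\eta E.$$
The values $L-z$, $L+\delta$ and $L+1$ do the same for $Y_j$. Hence $d_p(X_i;\mathcal M)^p$ and $d_p(Y_j;\mathcal M)^p$ are at most $\eta E$.

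We claim that there are $h_i,k_j\in\mathcal M$ such that, for all $i$ and $j$,
$$h_i\le k_j,\qquad d_p(X_i;h_i)^p\le c^p\eta E,\qquad d_p(Y_j;k_j)^p\le c^p\eta E.\tag{i}$$
Take $h_i=AX_i$. Under (O), take $k_j=AY_j$. Under (N), choose $R$ with $Y_j\le X_i+R$ for all $i,j$. Then $\|X_i-(Y_j-R)\|_\infty\le R$, so $k_j=A(Y_j-R)+R$ satisfies (i).

On $I_{ij}$, the $i$th component of $X_i$ is $L+1$ and the $j$th component of $Y_j$ is $L-1$. By (i) and $(*)$,
$$|L+1-h_i|^p+|L-1-k_j|^p\ge2\quad\text{on }I_{ij}.\tag{ii}$$
Now add the $p$th powers of $2n$ errors: that of $h_i$ against the $i$th component of $X_i$, for each $i$, and that of $k_j$ against the $j$th component of $Y_j$, for each $j$. By Lemma 4, $Q$ contributes at least $2n\eta D$. By (ii), the intervals $I_{ij}$ contribute at least $2n\eta$. Comparing with (i) gives $c^pE\ge D+1$, as required. ∎

We next choose $z$. Put $z_1=1$ and $z_p=1-2^{-1/(p-1)}$ for $p>1$. Then
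$$1-(1-z_p)^p=\frac{1+z_p}{2}=\beta_p(1+z_p)^p.\tag{$**$}$$
Let $\xi_n$ be the larger of $(n-2)/(2n)$ and the positive root of $nx^2+x-1$. This polynomial takes the value $(n-6)/4$ at $(n-2)/(2n)$. Thus $\xi_n$ is the root when $n\le6$, and is $(n-2)/(2n)$ when $n\ge6$.

**COROLLARY 6.** *Let $A$ be as in Theorem 5.*

*(a) If $n=2$, then $c^p\ge1+\beta_p$.*

*(b) If $p=1$, then $c\ge2-1/n$.*

*(c) If $p=2$, then $c^2\ge W_n$.*

*(d) In every case, $c^p\ge2^p-(2^p-1)(3^p-1)/(n-2+3^p)$.*

PROOF: For (a), (b) and (d), take $z=z_p$, $z=1$ and $z=1/2$, respectively.

For (c), the condition $E\ge(1-z)^2$ is equivalent to $z\ge(n-2)/(2n)$, so we may take $z=\xi_n$. If $n\ge6$, then $E=(1-z)^2$ and the bound is $(1-z)^{-2}=W_n$. If $n\le6$, then $nz^2=1-z$, whence $(n-1)E=(2-z)(1+z)$. The bound is then
$$1+\frac{(n-1)z}{1+z}=1+\frac{n-1}{2+nz}=W_n.\qquad∎$$

For pairs, the downward step can be made arbitrarily shallow, and this gives a stronger conclusion.

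**THEOREM 7.** *Let $1\le c<(1+\beta_p)^{1/p}$. There is $\varepsilon_0>0$ with the following property. For each $\delta\in(0,1]$ there are pairs $X,Y$ of three-step functions, bounded by $4$, such that $X\le Y\le X+2\delta$ and*
$$\operatorname*{ess\,sup}(AX-AY)\ge\varepsilon_0$$
*for every operator $A$ which is $c$-near-best in $L_p$.*

PROOF: Put $z=z_p$ and $D=(1+z)^p-(1-z)^p$. Define $\lambda\ge0$ by $\lambda^p=c^p(1+z)^p-D$. By $(**)$, $\lambda<1$.

Choose $\eta\in(0,1)$ with $(1-\eta)\delta^p=\eta D$. Let $X=Y=(1,-1)$ on $I=(0,\eta)$. On $Q=[\eta,1)$ let
$$X=(2+\delta\rho_Q,\ 2),\qquad Y=(2+\delta,\ 2+\delta+\delta\rho_Q).$$
Approximate $X$ by $z$ on $I$ and $2$ on $Q$. Approximate $Y$ by $-z$ on $I$ and $2+\delta$ on $Q$. This shows that $d_p(X;\mathcal M)^p$ and $d_p(Y;\mathcal M)^p$ are at most $\eta(1+z)^p$.

Subtracting the error on $Q$ guaranteed by Lemma 4, we obtain
$$\int_I|1-AX|^p\le\eta\lambda^p,\qquad\int_I|1+AY|^p\le\eta\lambda^p.$$
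By Hölder's inequality, the mean of $AX-AY$ on $I$ is at least $\varepsilon_0:=2(1-\lambda)$. ∎

The case $c=1$ gives the following.

**COROLLARY 8.** *For $1\le p<\infty$, no selection of best simultaneous $L_p$-approximations to pairs from $\mathcal M$ preserves order, and none is uniformly continuous on bounded sets in the uniform norm.*

## 3. ORDER-PRESERVING $L_p$-APPROXIMATION, $p\in(1,\infty)$

In this section $1<p<\infty$. We treat pairs first. The optimal operator is built in two stages. Two weighted fits, one favouring $f$ and the other $g$, determine a band. An auxiliary problem, with a different exponent, is then solved inside that band. The exponent is dictated by the next lemma. Put
$$\gamma=\frac{pz_p}{1+z_p},\qquad s=p-\gamma,\qquad K=\frac{1+z_p}{2z_p^{\gamma}},\qquad \sigma(a,b)=a_+^s-(-b)_+^s.$$
The numbers $\gamma$ and $s$ are positive. The function $\sigma$ is continuous and nondecreasing in each variable, and $\sigma(-b,-a)=-\sigma(a,b)$.

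**LEMMA 9.** *For $a,b\in\mathbb R$ and $\zeta\ge0$,*
$$|a|^p-|a-\zeta|^p-\beta_p|b-\zeta|^p\le K\sigma(a,b)\,\zeta^\gamma.$$

PROOF: We first show that
$$1-|1-x|^p\le Kx^\gamma\le\beta_p(1+x)^p\qquad(x>0).\tag{i}$$
By $(**)$, the three expressions agree at $x=z_p$. We compare their logarithmic derivatives with respect to $\log x$. For the middle expression this derivative is $\gamma$.

For the right expression it is $px/(1+x)$, which increases and equals $\gamma$ at $z_p$. Thus $(1+x)^p/x^\gamma$ is least at $z_p$, and the right inequality follows.

For the left expression, on $(0,1)$, it is
$$\frac{px(1-x)^{p-1}}{1-(1-x)^p}=p\,\frac{w-1}{w^p-1},\qquad w=\frac1{1-x}.$$
This decreases, by the convexity of $w^p$. It equals $\gamma$ at $z_p$, because $(1-z_p)^{p-1}=1/2$. The left inequality therefore holds on $(0,1]$. In particular $K\ge1$, so it also holds for $x>1$.

Now (i) implies
$$|a|^p-|a-\zeta|^p\le Ka_+^s\zeta^\gamma\le\beta_p|a+\zeta|^p.\tag{ii}$$
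For $a,\zeta>0$, take $x=\zeta/a$ and multiply by $a^p$. In the remaining cases the left side is nonpositive and the middle is zero. Combining the left inequality of (ii) at $a$ with the right inequality at $-b$ proves the lemma. ∎

**THEOREM 10.** *There is a regular operator $A$ on pairs such that $h=A(f,g)$ satisfies, for every $k\in\mathcal M$,*
$$\|f-h\|_p^p\le\|f-k\|_p^p+\beta_p\|g-k\|_p^p,\qquad
\|g-h\|_p^p\le\beta_p\|f-k\|_p^p+\|g-k\|_p^p.$$
*In particular, $A$ is $(1+\beta_p)^{1/p}$-near-best in $L_p$.*

PROOF: Let $u$ and $v$ be the weighted fits which minimise the first and second right sides, respectively. Define
$$\psi(t,y)=\begin{cases}\sigma(f(t)-y,\ g(t)-y),&u(t)>v(t),\\ \sigma(g(t)-y,\ f(t)-y),&u(t)<v(t),\\ 0,&u(t)=v(t),\end{cases}$$
and put
$$h=A(f,g)=[\psi;\,u\wedge v,\,u\vee v].$$

Interchanging $f$ and $g$ interchanges $u$ and $v$ and leaves $\psi$ unchanged, so $A$ is symmetric. Adding a constant to $f$ and $g$ translates the whole maximisation problem, which gives (T). Property (C) follows from Lemma 3(c), since the weighted fits have (C).

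To prove (O), let $(f,g)\le(f',g')$, and use primes for the objects associated with the second pair. Then $u\le u'$ and $v\le v'$. Suppose that $u'\wedge v'<y<u\vee v$ at a point $t$.

If $u>y$ at $t$, then $u'>y$. This forces $v'<y$, and hence $v<y$. So both $\psi(t,y)$ and $\psi'(t,y)$ are given by the first line of the definition. If instead $v>y$, the same reasoning shows that both are given by the second line. In either case $\psi(t,y)\le\psi'(t,y)$, by the monotonicity of $\sigma$. Lemma 3(a) now gives (O), so $A$ is regular.

It remains to estimate the errors. Write $\Psi(t)=\psi(t,h(t))$. We claim that, pointwise,
$$|f-h|^p-|f-u|^p-\beta_p|g-u|^p\le K\Psi\,\langle u-h\rangle^\gamma,\tag{i}$$
$$|g-h|^p-|g-v|^p-\beta_p|f-v|^p\le K\Psi\,\langle v-h\rangle^\gamma.\tag{ii}$$
Where $u>v$, we have $v\le h\le u$. There (i) is Lemma 9 with $(a,b,\zeta)=(f-h,\,g-h,\,u-h)$. Also (ii) is Lemma 9 with $(a,b,\zeta)=(h-g,\,h-f,\,h-v)$, since $\sigma(h-g,h-f)=-\Psi$. Where $u<v$, interchange the roles of $f$ and $g$. Where $u=v$, we have $h=u=v$, so the left sides are nonpositive and the right sides vanish.

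Both $u$ and $v$ lie in $\mathcal M[u\wedge v,u\vee v]$. By Lemma 3(b), with $\kappa(\zeta)=\langle\zeta\rangle^\gamma$, the right sides of (i) and (ii) have nonpositive integrals. This proves the first asserted inequality for $k=u$ and the second for $k=v$. By the choice of $u$ and $v$, both hold for every $k\in\mathcal M$. ∎

When $p=2$, a single projection suffices for any number of functions. It is applied to a weighted average of their mean and their midrange.

**THEOREM 11.** *Let $\xi=\xi_n$, and for $a\in\mathbb R^n$ put*
$$T(a)=\frac{\max_ma_m+\min_ma_m+\xi\sum_ma_m}{2+n\xi}.$$
*The operator $AF=P(T\circ F)$ is regular and $\sqrt{W_n}$-near-best in $L_2$.*

PROOF: The function $T$ is symmetric and nondecreasing, and it commutes with the addition of constants. Hence $A$ is regular. Put
$$\beta=\frac1{2+n\xi},\qquad W=\frac{n\beta}{1-\xi},\qquad\alpha=\beta+W\xi.$$
These definitions give
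$$\alpha+(n-1)\beta=W,\qquad\alpha+\beta-1=(\alpha-\beta)\xi=W\xi^2.\tag{i}$$
Consequently $\alpha-1=\beta(n\xi^2+\xi-1)/(1-\xi)\ge0$. For $n\le6$ we have $\alpha=1$, so $W=1+(n-1)\beta=W_n$. For $n\ge6$, substitution of $\xi=(n-2)/(2n)$ again gives $W=W_n$.

For $i\ne j$, let $T_{ij}(a)=\beta(a_i+a_j+\xi\sum_ma_m)$. Comparing coefficients with the help of (i), we obtain for all real $\zeta$ the identity
$$\begin{aligned}&\alpha(a_i-\zeta)^2+\beta\sum_{m\ne i}(a_m-\zeta)^2-a_i^2+\frac{2\zeta}{\xi}T_{ij}(a)\\
&\qquad=(\alpha-1)\Bigl(a_i-\frac\zeta\xi\Bigr)^2+\beta\Bigl(a_j+\frac\zeta\xi\Bigr)^2+\beta\sum_{m\ne i,j}a_m^2.\end{aligned}$$
Its right side is nonnegative.

Fix $i$. If $a_j$ is least among the coordinates other than $a_i$, then $T_{ij}(a)\le T(a)$. If it is greatest, then $T_{ij}(a)\ge T(a)$. Choosing $j$ according to the sign of $\zeta$ gives
$$a_i^2\le\alpha(a_i-\zeta)^2+\beta\sum_{m\ne i}(a_m-\zeta)^2+\frac{2\zeta}{\xi}T(a).\tag{ii}$$

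Let $h=AF$ and $k\in\mathcal M$. Substitute $a=F-h$ and $\zeta=k-h$ in (ii), and integrate. By Lemma 3(b), $\int(T\circ F-h)(k-h)\le0$. Therefore
$$\|f_i-h\|_2^2\le\alpha\|f_i-k\|_2^2+\beta\sum_{m\ne i}\|f_m-k\|_2^2\le W_n\,d_2(F;k)^2.\qquad∎$$

For other values of $p$, the mean alone gives the correct order of approach to $2$.

**THEOREM 12.** *Let $\nu=\max\{p,p/(p-1)\}$. The regular operator $AF=P(n^{-1}\sum_jf_j)$ is $c$-near-best in $L_p$ with*
$$c=\max\bigl\{2-1/n,\ (2^\nu-2^{-\nu})^{1/\nu}\bigr\}.$$

PROOF: Fix $k\in\mathcal M$, and put $d=d_p(F;k)$, $x_j=f_j-k$ and $w=AF-k$. We must show that $\|x_i-w\|_p\le cd$ for each $i$. We may suppose that $w\ne0$.

The functional $\varphi(x)=\|w\|_p^{1-p}\int x\langle w\rangle^{p-1}$ has norm one on $L_p$. Lemma 3(b), with $\kappa(\zeta)=\langle\zeta\rangle^{p-1}$, gives
$$\|w\|_p=\varphi(w)\le\frac1n\sum_j\varphi(x_j)\le d.$$
If $\|w\|_p\le(1-1/n)d$, the triangle inequality suffices. Otherwise the display forces $\varphi(x_i)>0$, so
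$$\|x_i+w\|_p\ge\varphi(x_i+w)\ge\|w\|_p\ge d/2.$$
Clarkson's inequalities give $\|x+y\|_p^\nu+\|x-y\|_p^\nu\le(2d)^\nu$ whenever $\|x\|_p,\|y\|_p\le d$. Hence $\|x_i-w\|_p^\nu\le(2^\nu-2^{-\nu})d^\nu$. ∎

## 4. ORDER-PRESERVING $L_1$-APPROXIMATION

In $L_1$ we work with one superlevel set at a time, a familiar device in isotonic regression (see, for example, [5]). At each level the data take only the values $0$ and $1$. We fit them by constrained least squares, after giving an extra push at points where all the functions agree. For $x\in\{0,1\}^n$ put
$$\tau(x)=\begin{cases}-1/n,&x=(0,\dots,0),\\ 1+1/n,&x=(1,\dots,1),\\ n^{-1}\sum_jx_j,&\text{otherwise,}\end{cases}$$
and let $\kappa(\zeta)=(-1)\vee(n\zeta\wedge1)$.

**LEMMA 13.** *If $n\ge2$, $x\in\{0,1\}^n$, $e\in\{0,1\}$ and $m\in[0,1]$, then for each $i$*
$$|x_i-m|-|x_i-e|-\frac1n\sum_{j\ne i}|x_j-e|\le(\tau(x)-m)\,\kappa(e-m).$$

PROOF: Neither side changes when $(x,e,m)$ is replaced by $(\mathbf 1-x,1-e,1-m)$. We may therefore take $e=0$. Put $q=\sum_jx_j$ and $\theta=1\wedge nm$. The right side is $\theta(m-\tau(x))$. There are four cases.

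If $q=0$, the left side is $m$ and the right side is $\theta(m+1/n)$. The latter is at least $m$, whether $\theta=1$ or $\theta=nm$.

If $0<q<n$ and $x_i=0$, we need $m-q/n\le\theta(m-q/n)$. This holds because either $\theta=1$ or $m<1/n\le q/n$.

If $0<q<n$ and $x_i=1$, the left side is $-m-(q-1)/n$. For $m\ge1/n$, this is at most $m-q/n$. For $m<1/n$, it is at most $-mq=-\theta q/n\le\theta(m-q/n)$.

If $q=n$, the left side is $-m-1+1/n$. For $m\ge1/n$, the right side exceeds it by $2(m-1/n)$. For $m<1/n$, the excess is $(1-\theta)(1-(1+\theta)/n)$. Both are nonnegative. ∎

**THEOREM 14.** *There is a regular operator $A:L_\infty^n\to\mathcal M$ such that, for all $F$, all $k\in\mathcal M$ and all $i$,*
$$\|f_i-AF\|_1\le\|f_i-k\|_1+\frac1n\sum_{j\ne i}\|f_j-k\|_1.$$
*In particular, $A$ is $(2-1/n)$-near-best in $L_1$.*

PROOF: For measurable $X=(x_1,\dots,x_n):(0,1)\to\{0,1\}^n$, put $BX=[\psi;0,1]$, where $\psi(t,y)=\tau(X(t))-y$. Since $\tau$ is symmetric and nondecreasing, $B$ is symmetric and has (O) and (C). It takes the data identically equal to $0$ to $0$, and the data identically equal to $1$ to $1$.

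Let $e\in\mathcal M$ take only the values $0$ and $1$. Integrating Lemma 13 with $m=BX$, and using Lemma 3(b), gives
$$\|x_i-BX\|_1\le\|x_i-e\|_1+\frac1n\sum_{j\ne i}\|x_j-e\|_1.\tag{i}$$

For $F\in L_\infty^n$ and $y\in\mathbb R$, let
$$b_y=B(\chi_{\{f_1>y\}},\dots,\chi_{\{f_n>y\}}).$$
An almost everywhere inequality between right continuous functions on $(0,1)$ holds everywhere. Thus $b_y(t)$ is nonincreasing in $y$ for every $t$. Being also right continuous in $t$, it is jointly measurable. Define
$$AF=-R+\int_{-R}^Rb_y\,dy,\qquad R>\|F\|_\infty.$$
This function belongs to $\mathcal M$ and does not depend on $R$. Symmetry, (O) and (C) pass from $B$ to $A$, and (T) follows by a change of variable.

Given $k\in\mathcal M$, take $R>\|k\|_\infty$ as well. Since $f_i=-R+\int_{-R}^R\chi_{\{f_i>y\}}\,dy$, we have
$$\|f_i-AF\|_1\le\int_{-R}^R\|\chi_{\{f_i>y\}}-b_y\|_1\,dy.$$
Estimate the integrand by (i), with $e=\chi_{\{k>y\}}$. The result follows because, for each $j$,
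$$\int_{-R}^R\|\chi_{\{f_j>y\}}-\chi_{\{k>y\}}\|_1\,dy=\|f_j-k\|_1.\qquad∎$$

PROOF OF THEOREM 1: Part (a) follows from Corollary 6(a)–(c) and Theorems 10, 11 and 14. Part (b) follows from Theorem 7. Part (c) follows from (a) when $p=1$, and from Corollary 6(d) and Theorem 12 when $p>1$. ∎

For $p=n=2$, the operator of Theorem 11 is $P((f+g)/2)$. Thus in $L_2$ the best approximation to the mean is optimal among order-preserving operators. In $L_1$, Huotari and Sahab [4, Example 20] observed that a best approximation $h$ to the mean need not be a best simultaneous approximation. It is always within a factor $2$, since
$$d_1(f,g;h)\le\tfrac12\|f-g\|_1+\|\tfrac12(f+g)-h\|_1\le2\,d_1(f,g;\mathcal M).$$
The next example shows that this factor cannot be reduced.

**EXAMPLE 15.** Let $0<\varepsilon<1/2$. Let $(f,g)$ take the values $(1,1)$, $(1,-1)$ and $(-1,1)$ on successive intervals of lengths $1/2-\varepsilon$, $1/4+\varepsilon/2$ and $1/4+\varepsilon/2$. The mean is the indicator function of the first interval, and its unique best $L_1$-approximation from $\mathcal M$ is $0$. But $d_1(f,g;0)=1$, whereas $d_1(f,g;1)=1/2+\varepsilon$.

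Minimising the sum of the two errors does no better.

**EXAMPLE 16.** Let $f=\chi_{(0,1-\varepsilon)}$ and $g=0$. Then $\|f-h\|_1+\|g-h\|_1\ge1-\varepsilon$, with equality exactly when $0\le h\le f$. The only such $h\in\mathcal M$ is $0$. But $d_1(f,g;0)=1-\varepsilon$, whereas $d_1(f,g;1/2)=1/2$.

Both rules therefore have worst-case factor $2$ in $L_1$, while the operator of Theorem 14 attains $3/2$. We have not determined the exact value of $c_p(n)$ when $n\ge3$ and $p\notin\{1,2\}$.
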